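# Landmark Self-Calibration from Unsynchronized Arrival Times

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of $m$ receivers and $n$ sources in $\mathbb R^d$ from arrival times, when the emission times, and possibly the receiver clocks, are unknown. Counting parameters gives a necessary condition on $(m,n)$ for this "self-calibration" problem, but does not say when the solution is unique. We determine exactly when it is, in every dimension $d\ge2$. In three dimensions, almost every configuration is uniquely determined if and only if $m\ge5$ and $(m-4)(n-3)>6$ for synchronized receivers, or $m\ge5$ and $(m-4)(n-4)>9$ for unsynchronized ones. From dimension five on, the parameter count alone can give the wrong answer. We also give a closed-form algorithm that reads the clock offsets from a single cubic fitted to $d+3$ landmarks, and a uniqueness theorem for general networks.

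## 1 Introduction

Microphones scattered in a room hear a sequence of sounds. Nobody has measured where the microphones are, where the sounds were made, or when. The devices may not even share a clock. The same situation arises with radio beacons and wireless sensors. In each case we observe a matrix of Euclidean distances with an unknown constant added to every column, and perhaps to every row.

Many algorithms have been proposed for recovering the geometry from such data [7, 12, 13, 15, 18, 19]. We address the question that precedes them: how many receivers and sources make the answer unique? Having more equations than unknowns does not decide this. Even with perfect clocks, five receivers and five sources in space give 25 equations in 24 unknowns, and generically there are several solutions [4].

**Our contribution.** We find the exact range of $(m,n)$ in which the solution is almost always unique, for both clock models and all $d\ge2$ (Theorem 5). Our starting point is the Landmark Ordinal Embedding of Ghosh, Chen and Yue [9]. They observe that when squared distances to $d+3$ landmarks are known up to columnwise shifts, Euclidean structure determines the shifts, and triangulation does the rest.

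Here the shifts are added to unsquared distances, and there is no symmetric landmark block. In its place, we show that $d+3$ landmarks satisfy a cubic equation whose coefficients display their shifts. This yields an algorithm, Landmark Self-Calibration (LSC), that runs in time linear in $m+n$. The same cubic settles the hardest cases of the uniqueness theorem. We also prove that every sufficiently connected network is uniquely determined by one-way timing measurements (Theorem 6).

## 2 Related Work

**Self-calibration.** Thrun [18] and Kuang et al. [12] treat the approximation in which the sources are infinitely far away. For synchronized receivers in space, Pollefeys and Nistér [15] compute the emission times linearly from ten receivers and five sources. Kuang and Åström [13] reduce this to nine and five, and give solvers returning several candidates at some other sizes. With unknown clocks on both sides, Wang et al. [19] use iterative low-rank approximation and El Badawy et al. [7] use semidefinite relaxation. We know of no earlier uniqueness threshold for either model, and no closed-form method for the exact two-sided model.

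**Rigidity.** Without shifts the question is answered. Infinitesimal rigidity of $K_{m,n}$ is described in [1, 20]. We use the following result on global rigidity [4, 5, 11].

> **(GR)** The $mn$ receiver–source distances determine almost every configuration up to isometry if and only if $m=n=1$, or $m,n\ge d+1$ and $m+n>\binom{d+2}2$. In that case they determine every generic configuration.

With shifts, Schulze, Serocold and Theran [16] and Cros et al. [6] characterize generic *local* rigidity through unions of matroids. Our Lemma 8 is a version of their criterion that also covers certain special placements. Local rigidity leaves finitely many solutions, and our concern is to exclude all but one.

**Proof techniques.** Deleting a vertex to prove global rigidity is an idea of Tanigawa [17]. Sign changes of unsquared lengths are exploited by Gkioulekas et al. [10]. The principle that a second solution forces tangency along a subvariety comes from the theory of weakly defective varieties [3]. Our ambiguous examples use a special case of Ivory's theorem on confocal quadrics.

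## 3 Problem Statement

Fix $d\ge2$. Receivers $r_1,\dots,r_m\in\mathbb R^d$ and sources $s_1,\dots,s_n\in\mathbb R^d$ produce the data
$$t_{ij}=\|r_i-s_j\|+\sigma_i+\tau_j. \tag{3.1}$$
In the *one-sided* model $\sigma=0$ and $\tau$ is unknown. In the *two-sided* model both are unknown.

Both are examples of a *network*: an oriented simple graph whose nodes are divided into groups, each sharing a clock. Node $v$ has position $p_v$ and clock offset $\beta_v$, and an arc $u\to v$ measures $\|p_u-p_v\|+\beta_v-\beta_u$.

Isometries and a common shift of all clocks preserve the data. We call these changes *trivial*. A network is *identifiable* if, for almost every parameter, all real parameters with the same data differ from it trivially. It is *locally identifiable* if its Jacobian at a generic parameter kills only trivial variations.

**Problem 1 (Self-Calibration).** For which $(d,m,n)$ is (3.1) identifiable?

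## 4 Landmark Self-Calibration

LSC first finds the clock offsets of $d+3$ landmark receivers. It then removes all shifts and triangulates.

### 4.1 Preliminaries

**Notation.** We use the following quantities.

| Model | $a$ | $b$ | $N$ |
|---|---|---|---|
| one-sided | $m-d-1$ | $n-d$ | $d(d+1)/2$ |
| two-sided | $m-d-1$ | $n-d-1$ | $d(d+3)/2$ |

Let $U$ be the number of parameters modulo trivial changes. For $m,n\ge d+1$, direct counting gives $mn-U=ab-N$.

A parameter is *generic* if its coordinates are algebraically independent over $\mathbb Q$. An *affine dependency* of points $p_k$ is a vector $\lambda$ with $\sum\lambda_k=0$ and $\sum\lambda_kp_k=0$. For complex vectors, $\|x\|^2$ means $x\cdot x$.

**Independent signs.** We repeatedly use the fact that the signs of lengths can be changed independently.

**Lemma 2.** *Let $D_1,\dots,D_q$ be the squared distances*

1. *from a variable point to distinct fixed real points, or*
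2. *between distinct pairs of variable points, or*
3. *between receivers ranging over $\|r\|^2=1$ and sources ranging over $\|s\|^2=4$.*

*Put $\ell_e=\sqrt{D_e}$. The $2^q$ products $\prod_{e\in S}\ell_e$ are linearly independent over the rational functions of the variable points. Every change of signs of the $\ell_e$ defines a field automorphism.*

*Proof.* Each $D_e$ vanishes simply along a complex hypersurface on which no other vanishes identically. In cases 1 and 2, this holds because the polynomials are squarefree and pairwise coprime. In case 3, $D_e=5-2r\cdot s$. At a zero, $r$ and $s$ are not parallel, so the zero is simple, and the other points can be placed so that no other $D$ vanishes. Thus no nonempty product of distinct $D_e$ is a square, and Kummer theory gives the claim. ∎

**Prelude: locating one node.** Let $\lambda$ be an affine dependency of the $p_k$. If $y_k=\ell_k+\tau$ and $\ell_k^2=\|x-p_k\|^2$, then expanding $\sum\lambda_k(y_k-\tau)^2$ gives
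$$\sum_k\lambda_k\big(y_k^2-\|p_k\|^2\big)=2\tau\sum_k\lambda_ky_k. \tag{4.1}$$
For $\lambda\ne0$ and generic $x$, we have $\sum\lambda_ky_k=\sum\lambda_k\ell_k\ne0$ by Lemma 2. So $d+2$ known points in general position determine $\tau$. The differences $\ell_k^2-\ell_l^2$ then determine $x$ linearly. This is classical in satellite positioning; see [2].

> **Algorithm 1: Landmark Self-Calibration (LSC)**
>
> **Input:** $(t_{ij})$ with $m\ge d+3$ and $n\ge(d+2)(d+3)$.
>
> 1. Take receivers $1,\dots,d+3$ as landmarks, and put $z_j=(t_{ij})_{i\le d+3}$.
> 2. Find a nonzero $F\in\mathcal F$ (Section 4.2) vanishing at the first $(d+2)(d+3)$ of the $z_j$.
> 3. Read the landmark shifts from (4.3), with $\sigma_1=0$.
> 4. Compute every $\tau_j$ from (4.1).
> 5. Locate $d+1$ landmarks from (4.4), and triangulate the sources.
> 6. Locate and synchronize the other receivers from $d+2$ sources, as in the prelude.
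>
> **Output:** all positions and shifts.

### 4.2 Recovering the Landmark Shifts

The affine dependencies of $d+3$ generic landmarks form a plane. Choose a basis $\lambda,\mu$ and put $P_{ik}=\lambda_i\mu_k-\mu_i\lambda_k$. Each column of $P$ is an affine dependency. Also $P_{ik}\ne0$ for $i\ne k$, since otherwise $d+1$ landmarks would be affinely dependent.

Eliminating $\tau$ between the two instances of (4.1) shows that every $z_j$ is a zero of the *landmark cubic*
$$F(z)=\sum_{i\ne k}P_{ik}\big(y_i^2-\|r_i\|^2\big)\,y_k,\qquad y=z-\sigma. \tag{4.2}$$
It is unchanged when a constant is added to all coordinates of $z$. Expanding it gives
$$\sigma_i-\sigma_k=-\frac{\text{coefficient of }z_iz_k}{2\cdot\text{coefficient of }z_i^2z_k}. \tag{4.3}$$

Let $\mathcal F$ be the space of polynomials of degree at most three that have this invariance and whose cubic part is $\sum P_{ik}z_i^2z_k$ for some antisymmetric $P$. Invariance of the cubic part means $P\mathbf 1=0$. Hence
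$$\dim\mathcal F=\binom{d+2}2+\binom{d+4}2=(d+2)(d+3)+1.$$
The space $\mathcal F$ does not depend on the unknowns, so fitting $F$ is a linear problem.

### 4.3 Recovering the Positions

Write $F$ in the variables $y$. The first column of $P$ is an affine dependency, and the coefficient of $y_1$ is $-\sum_iP_{i1}\|r_i\|^2$. These are exactly the quantities that (4.1) needs in order to give each $\tau_j$. We now know the squared distances $D_{ij}$ from the landmarks to the sources.

Put $r_{d+1}$ at the origin. Let $G$ be the Gram matrix of $r_1,\dots,r_d$, let $g$ be its diagonal, and let $w_j=(D_{ij}-D_{d+1,j})_{i\le d}$. Then $(w_j)_i=g_i-2r_i\cdot s_j$, so
$$D_{d+1,j}=\tfrac14(g-w_j)^\top G^{-1}(g-w_j). \tag{4.4}$$
Interpolating this quadratic at $\binom{d+2}2$ sources gives $G$, and a Cholesky factorization gives $r_1,\dots,r_d$.

## 5 Theoretical Analysis

We first determine how much data uniqueness requires, and then analyze LSC.

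### 5.1 Sample Complexity

The threshold rests on two lemmas, both proved in the appendix. The first applies when a node can be spared.

**Lemma 3.** *Suppose a network remains locally identifiable when a node $v$ is deleted. Suppose $v$ has at least $d+2$ neighbors, or has at least $d+1$ and shares its clock with another node. Then generic data determine all distances and clock differences among $v$ and its neighbors.*

The second applies when deleting a source leaves a few degrees of freedom.

**Lemma 4.** *Suppose $a,b\ge1$, $ab>N$ and $m+n>\binom{d+2}2$. If $f:=N-a(b-1)$ satisfies $1\le f\le d/2$, then (3.1) is identifiable.*

For Lemma 4 we move one source onto a landmark and show that the cubic of any competing solution must vanish there, for every choice of signs of the lengths. This forces the shifts of the two solutions to agree. The two lemmas together answer Problem 1.

**Theorem 5.** *Let $d\ge2$. In either model, (3.1) is identifiable if and only if*
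$$a,b\ge1,\qquad ab>N,\qquad m+n>\binom{d+2}2 .$$

For $d\le4$ the last condition follows from the others, so one equation beyond the number of unknowns is enough. In higher dimensions it does not follow. The one-sided problem with $(d,m,n)=(5,10,9)$ has more equations than unknowns and is not identifiable.

The sizes of practical interest are listed below. The minimal identifiable sizes are those that are minimal coordinatewise. The "ties" have $mn=U$, and for them an open set of configurations is ambiguous.

| $d$ | Model | Minimal identifiable $(m,n)$ | Ties |
|---|---|---|---|
| 2 | one-sided | (4,6), (5,4), (7,3) | (4,5), (6,3) |
| 2 | two-sided | (4,9), (5,6), and transposes | (4,8), (8,4) |
| 3 | one-sided | (5,10), (6,7), (7,6), (8,5), (11,4) | (5,9), (6,6), (7,5), (10,4) |
| 3 | two-sided | (5,14), (6,9), (7,8), and transposes | (5,13), (7,7), (13,5) |

Lemma 3 also covers missing measurements and nodes that both send and receive.

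**Theorem 6.** *A network of minimum degree at least $d+2$ is identifiable if it remains locally identifiable after the deletion of any one node. In particular, every $(20d(d+1)+1)$-connected network is identifiable, whatever its orientation and clock groups.*

### 5.2 Computational Complexity

**Theorem 7.** *For generic parameters, LSC returns the true configuration up to a trivial change. It reads $O(d(m+n))$ entries and uses $O(d^6+d^2(m+n))$ arithmetic operations and square roots.*

The two fits are linear systems in $O(d^2)$ unknowns. After them, each node needs $O(d)$ entries and $O(d^2)$ operations. Correctness is proved in Appendix B.

## 6 Conclusion

We determined when arrival times fix an array with unknown clocks, and gave a linear-time method based on $d+3$ landmarks. The results concern exact data and almost every configuration. LSC uses more sources than uniqueness requires: 30 rather than 9 for six unsynchronized receivers in space. Efficient recovery at the threshold, error bounds under noise, and a full characterization of identifiable networks remain open.

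## Appendix A. Proof of Theorem 5

A trivial change puts any real parameter in *normal form*: the first node has zero clock, and for $k\le d$ the $k$th node lies in the span of the first $k-1$ axes. This leaves $U$ coordinates.

Generic data of a locally identifiable network have transcendence degree $U$ over $\mathbb Q$, and they are algebraic over the coordinates of any solution. Therefore:

> **(∗)** For such data, the $U$ coordinates of *every* solution in normal form are algebraically independent, and are algebraic over the data.

### A.1 Local identifiability

The *signed Jacobian* of a network has, for each arc $e=(u,v)$, the row
$$\frac{(p_u-p_v)\cdot(\dot p_u-\dot p_v)}{\ell_e}+(\dot\beta_v-\dot\beta_u),\qquad \ell_e=\pm\|p_u-p_v\|.$$
We call the numerator the *bar form* of $e$ and the last term its *clock form*. A *stress* is a linear dependency among bar forms. For a subset $A$ of the arc set $E$, let $\operatorname{str}(A)$ be the dimension of the stresses supported on $A$, and let $\kappa(A)$ be the rank of its clock forms.

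**Lemma 8.** *Consider a generic placement in case 2 or 3 of Lemma 2, with any signs. Suppose $B_1$ has independent bar forms, $B_2$ has independent clock forms, and $B_1\cap B_2=\emptyset$. Then the rows $B_1\cup B_2$ of the signed Jacobian are independent. Consequently its rank is at least*
$$\min_{A\subseteq E}\ \big(|E|-\operatorname{str}(A)+\kappa(A)\big). \tag{A.1}$$

*Proof.* Multiply row $e$ by $\ell_e$. Choose $|B_1|$ position columns that are nonsingular on $B_1$, and $|B_2|$ clock columns that are nonsingular on $B_2$. The Laplace expansion of the resulting minor is a combination of the products $\prod_{e\in S}\ell_e$ with coefficients polynomial in the positions. The coefficient for $S=B_2$ is nonzero, so by Lemma 2 the minor is nonzero for all signs. By the matroid union theorem [14], the maximum of $|B_1|+|B_2|$ equals (A.1). ∎

**Lemma 9.** *Let $m\ge d+2$ and $n\ge d+1$. In each case below, in either model and for any signs, the rank of the signed Jacobian is the smaller of the number of measurements and the number of parameters.*

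- *(a) $m+n\ge\binom{d+2}2$, and the placement is generic, either in space or on the two spheres of Lemma 2.*
- *(b) $m+n>\binom{d+2}2$, source $n$ is placed at receiver $i$, and measurement $(i,n)$ is deleted.*
- *(c) $m+n>\binom{d+2}2$ and $n\ge d+2$. Source $n$ is deleted. Source $n-1$ and receiver $i$ are merged into one node with one clock, and the measurement between them is deleted.*

*In (b) and (c) the placement is otherwise generic.*

*Proof.* We count the merged node as both a receiver and a source.

*Step 1: the bar forms kill only rigid motions.* We follow [1, 20]. Suppose $(r_k-s_j)\cdot(\dot r_k-\dot s_j)=0$ for all $k,j$. This is automatic for the deleted pair.

Sum these equations against an affine dependency $\lambda$ of the receivers. The result is that $(\sum\lambda_k\dot r_k)\cdot s_j$ does not depend on $j$. The sources span affinely, so $\sum\lambda_k\dot r_k=0$. Thus $\dot r_k$ is an affine function of $r_k$, and likewise $\dot s_j$ is an affine function of $s_j$. Differencing in both $k$ and $j$ shows that the two linear parts are $M$ and $-M^\top$ for some $M$. After subtracting a rigid motion,
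$$\dot r_k=Mr_k+w,\qquad \dot s_j=-(Ms_j+w),\qquad M=M^\top .$$
The equations now say that $x^\top Mx+2w\cdot x$ is constant on the nodes.

In (b), and in (a) in space, there are at least $\binom{d+2}2$ generic points, so $M=0$ and $w=0$. The same holds on the spheres. Indeed, a nonzero quadratic vanishing at one receiver and one source vanishes identically on neither sphere, so each further generic node imposes a new condition. In (c), the merged node gives $Mr_i+w=0$. Then $(x-r_i)^\top M(x-r_i)$ vanishes at $m+n-3\ge\binom{d+1}2$ generic points, and again $M=0$ and $w=0$.

Thus $|E|-\operatorname{str}(E)+\kappa(E)$ is the number of parameters. By (A.1), it suffices to prove for every $A$ that
$$\operatorname{str}(A)\le\kappa(A)\quad\text{or}\quad \operatorname{str}(E)-\operatorname{str}(A)\ge\kappa(E)-\kappa(A). \tag{A.2}$$

We use two observations. First, any $d+2$ receivers and $d+2$ sources carry the stress $\lambda_k\mu_j$, where $\lambda$ and $\mu$ are their affine dependencies. It is nonzero on each of their arcs, and omitting a pair of length zero does not affect it. Second, any $d$ arcs at a node have independent directions. So deleting a node of degree at most $d+1$ lowers $\operatorname{str}$ by at most one, and deleting a node of degree at most $d$ leaves it unchanged.

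*Step 2: the two-sided model.* Partition the nodes into the $q$ connected components of $A$, so that $\kappa(E)-\kappa(A)=q-1$.

Suppose some component $Z$ has at least $d+2$ receivers and $d+2$ sources. For each $v\notin Z$, there is a stress on the arcs induced by $Z\cup\{v\}$ that uses an arc from $v$ to $Z$. These stresses are independent modulo those supported on $A$, and there are at least $q-1$ of them. This is the second alternative in (A.2).

Otherwise every component $Z$ has at most $d+1$ nodes on one side. Deleting the nodes not on that side leaves a star or an empty graph, which has no stress. So the stresses on $Z$ have dimension at most $|Z|-1$. Summing over components gives the first alternative.

*Step 3: the one-sided model.* Here $\kappa(A)$ counts the unmerged sources met by $A$. Let $Z$ consist of these sources and all receivers. If $Z$ has at least $d+1$ sources, each source outside $Z$ gives a new stress as above, and the second alternative holds. Otherwise each unmerged receiver has degree at most $d$ in $A$, so $\operatorname{str}(A)=0$. ∎

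### A.2 Proof of Lemma 3

Let $(p,\beta)$ be generic, and let $(p',\beta')$ be a real parameter with the same data. Put both in normal form using nodes other than $v$. Let $K\subset\mathbb R$ be generated by the parameters of the nodes other than $v$ in both solutions.

By (∗), applied to the network without $v$, the other $p'_k$ are in general position and $x=p_v$ is algebraically independent over $K$. Write $x'=p'_v$ and $\Delta=\beta-\beta'$.

Let $k$ range over the neighbors of $v$. Give $\ell_k=\pm\|x-p_k\|$ and $\ell'_k=\pm\|x'-p'_k\|$ the plus sign if the arc leaves $v$, and the minus sign otherwise. Equality of the data reads
$$\ell'_k=\ell_k+\Delta_k-\Delta_v. \tag{A.2}$$

*The second solution is a rational function of the first.* If $v$ shares its clock, then $\Delta_v\in K$. Otherwise apply (4.1) to a nonzero affine dependency $\lambda'$ of the $p'_k$ over $K$, with $y_k=\ell_k+\Delta_k$. By Lemma 2, $\sum\lambda'_ky_k\ne0$, so $\Delta_v\in K(x,\ell)$. In both cases the $\ell'_k$ lie in $K(x,\ell)$, and so does $x'$, by triangulation.

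*Changing signs.* Take any signs $\varepsilon_k$ and any real $\tilde x$ that is algebraically independent over $K$. Such points are dense. By Lemma 2 there is a $K$-embedding of $K(x,\ell)$ into $\mathbb R$ with $x\mapsto\tilde x$ and $\ell_k\mapsto\varepsilon_k\|\tilde x-p_k\|$. The image of $x'$ is a real point, so the images $\tilde\ell'_k$ obey the triangle inequality
$$\big|\,|\tilde\ell'_k|-|\tilde\ell'_l|\,\big|\le\|p'_k-p'_l\|. \tag{A.3}$$

Suppose both signs occur and $\tilde x$ is far away. Whenever $\varepsilon_k=1$ and $\varepsilon_l=-1$, the difference $\tilde\ell'_k-\tilde\ell'_l$ is large by (A.2). So (A.3) forces every $\tilde\ell'_k$ to have sign $\varepsilon_k$.

Now take $\varepsilon_k=\varepsilon_l=1$ and make a third sign negative. Let $\tilde x$ approach distant points at either end of the line through $p_k$ and $p_l$. Then (A.2) and (A.3) give
$$\|p_k-p_l\|+|\Delta_k-\Delta_l|\le\|p'_k-p'_l\|. \tag{A.4}$$

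*Symmetry.* The differences $\ell_k-\ell_l$ have transcendence degree $d$ over $K$. To see this, note that the determinant with $d+1$ rows $(x-p_k,\ell_k)$ is nonzero by Lemma 2, so their Jacobian in $x$ has rank $d$. By (A.2) they are algebraic over $K(x')$. Hence $x'$ is also algebraically independent over $K$, and (A.4) holds with the two solutions exchanged.

It follows that the neighbors have the same mutual distances in both solutions, and that $\rho=\Delta_k-\Delta_v$ does not depend on $k$.

It remains to show that $\rho=0$. If there are at least $d+2$ neighbors, this follows from (4.1). If $v$ shares its clock, then $\rho\in K$ is fixed by our embeddings. Taking $\varepsilon_k=1$ and $\varepsilon_l=-1$ in (A.3) then gives $\|p_k-p_l\|+2|\rho|\le\|p'_k-p'_l\|$, so $\rho=0$. Finally, (A.2) gives $\ell'_k=\ell_k$. ∎

### A.3 Proof of Lemma 4

The hypotheses imply $a\ge2$ and $n\ge d+2$. By Lemma 9(a), the array is locally identifiable.

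Take a generic parameter and a second, primed solution. Put both in normal form using the receivers. Let $\theta$ and $\theta'$ list their receiver coordinates, including clocks. We say that a source can *follow* a variation $\xi$ of $\theta$ if some variation of its own position and time keeps its column of data fixed to first order.

**Step 1: a space of variations.** By (∗), each solution is a transcendence basis of the algebraic closure of $\mathbb Q(t)$ in $\mathbb C$. A derivation of this field is determined by its effect on $t$, and can be prescribed freely on either basis.

Let $\mathcal D_j$ be the $(d+1)$-dimensional space of derivations killing all unprimed coordinates other than $s_j,\tau_j$. Define $\mathcal D'_j$ in the same way for the primed solution. Both change only column $j$ of $t$. Comparing columns therefore gives
$$\Big(\bigoplus_j\mathcal D_j\Big)\cap\Big(\bigoplus_j\mathcal D'_j\Big)=\bigoplus_j(\mathcal D_j\cap\mathcal D'_j). \tag{A.5}$$
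Put $c_j=d+1-\dim(\mathcal D_j\cap\mathcal D'_j)$. Number the sources so that $c:=c_n$ is the smallest of these. Define
$$T=\{D\theta: D\theta'=0\}.$$
Let $K$ be the algebraic closure of the field generated by $\theta$ and the $s_j,\tau_j$ with $j<n$. We record three facts.

1. The space $T$ is defined over $\mathbb Q(\theta,\theta')$, since it is spanned by the derivations of that field over $\mathbb Q(\theta')$. By (A.5), $\dim T=\sum_jc_j$.
2. The variations in $T$ that source $j$ can follow have codimension at most $c_j$. Indeed, let $D=\sum D_l$ with $D_l\in\mathcal D'_l$. The condition $D_j\in\mathcal D_j$ has codimension $c_j$. Under it, $D-D_j$ kills column $j$ and acts on $\theta$ as $D$ does.
3. We have $\operatorname{trdeg}_KK(\theta')=c\le f$. This transcendence degree is the rank of $D\mapsto D\theta'$ on $\mathcal D_n$, which is $c$ by (A.5). By Lemma 9(a), the $m(n-1)$ entries of the first $n-1$ columns are algebraically independent. They lie in $K$, and they are algebraic over $U-d-1$ primed coordinates that include $\theta'$. Hence $c\le U-d-1-m(n-1)=f$.

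**Step 2: moving source $n$ onto a landmark.** Choose any $d+3$ receivers as landmarks, and let $F'$ be their cubic (4.2) in the primed solution. Fix a landmark $i$ and signs $\varepsilon_k$, and put $\ell^\varepsilon_k=\varepsilon_k\|r_i-r_k\|$. We claim that
$$F'(\sigma+\ell^\varepsilon)=0. \tag{A.6}$$

Let $X$ be the complex variety of triples $(x,\ell,u)$ satisfying
$$x=r_i+\ell_iu,\qquad \|u\|^2=1,\qquad \ell_k^2=\|x-r_k\|^2\ne0\quad(k\ne i).$$
It is an unramified cover of an open subset of the product of a line and a complex sphere. Its dense part $\ell_i\ne0$ is irreducible by Lemma 2, so $X$ is irreducible. Source $n$ defines a point of $X$ that is generic over $K$.

The directions $u_i=u$ and $u_k=(x-r_k)/\ell_k$ are regular functions on $X$. The subvariety $\Gamma=\{\ell=\ell^\varepsilon\}$ is a copy of the complex sphere, of dimension $d-1$.

Let $B$ be the Zariski closure over $K$ of $([F'],T)$ in the product of a projective space and a Grassmannian. By facts 1 and 3, $\dim B\le c$. Let $C\subset X\times B$ be the closure over $K$ of source $n$ together with $([F'],T)$. Since $B$ is projective, $C$ maps onto $X$. Choose an irreducible subvariety $C_0\subset C$ that lies over $\Gamma$ and dominates it.

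The equation $F'(\sigma+\ell)=0$ holds at source $n$, so the corresponding equation holds on all of $C$. If $C_0$ dominates $B$, then every cubic in $B$ vanishes at $\sigma+\ell^\varepsilon$, which proves (A.6).

Suppose instead that $C_0$ does not dominate $B$. Then $c\ge1$, and some fiber of $C_0\to B$ is a set $\Gamma_0\subseteq\Gamma$ of dimension at least
$$(d-1)-(c-1)=d-c.$$
Let $T_*$ be the subspace attached to this fiber. We will derive a contradiction.

Fact 2 says that, at source $j$, the linear map
$$(\xi,\dot s,\dot\tau)\longmapsto\big(u_k\cdot(\dot s-\dot r_k)+\dot\sigma_k+\dot\tau\big)_{k\le m},\qquad \xi=(\dot r,\dot\sigma)\in T, \tag{A.7}$$
has rank at most $d+1+c_j$. This is a closed condition over $K$. It therefore holds for $T_*$ at each source $j<n$, and, with $c_n=c$, at each point of $\Gamma_0$.

**Step 3: excluding that fiber.** On $\Gamma$, the $u_k$ with $k\ne i$ are constant. For $k\ne i$, put
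$$\gamma_k(\xi)=u_k\cdot(\dot r_i-\dot r_k)+\dot\sigma_k-\dot\sigma_i,$$
and let $\eta=(\dot s-\dot r_i,\ \dot\tau+\dot\sigma_i)$. The map (A.7) becomes
$$\big(\gamma(\xi)+J\eta,\ (u,1)\cdot\eta\big),$$
where $J$ has rows $(u_k,1)$ for $k\ne i$.

The rows $\gamma+J\eta$ are the rows of source $n$ in the network of Lemma 9(b). That network has $mn-1\ge U$ measurements, so its signed Jacobian kills only trivial variations. In particular, $J$ is injective.

The rows $\gamma$ are those joining the merged node to the other receivers in the network of Lemma 9(c). Its measurements exceed its parameters by $d-f\ge0$, so its signed Jacobian also kills only trivial variations. By the normal form, a nonzero $\xi$ is never part of a trivial variation.

Let $T_0=\{\xi\in T_*:\gamma(\xi)\in\operatorname{im}J\}$, and put $\eta(\xi)=-J^{-1}\gamma(\xi)$ on $T_0$. The rank bound says that, for each $u\in\Gamma_0$, the space
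$$\{\xi\in T_0:(u,1)\cdot\eta(\xi)=0\}$$
has codimension at most $c$ in $T_*$.

Suppose $T_0$ has codimension less than $c$. Since $\dim T_*=\sum c_j$, some nonzero $\xi\in T_0$ can be followed by all the sources $j<n$. This contradicts Lemma 9(b).

So $T_0$ has codimension exactly $c$, and $\eta(T_0)$ is orthogonal to
$$S=\operatorname{span}\{(u,1):u\in\Gamma_0\}.$$
We have $\dim S\ge d-c+2$. Otherwise the cone over $\Gamma_0$ would be dense in $S$. Then $S$ would be a $(d-c+1)$-dimensional totally isotropic subspace for the nondegenerate form $\|u\|^2-u_0^2$ on $\mathbb C^{d+1}$. That requires $d-c+1\le(d+1)/2$, whereas $c\le f\le d/2$.

It follows that $\dim\eta(T_0)\le c-1$. Hence $\ker\gamma$ has codimension at most
$$2c-1<c_{n-1}+c_n$$
in $T_*$, where we used the minimality of $c$. So some nonzero $\xi\in T_*$ has $\gamma(\xi)=0$ and can be followed by all the sources $j\le n-2$. This contradicts Lemma 9(c), and (A.6) is proved.

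**Step 4: the shifts agree.** Let $\Delta=\sigma-\sigma'$, and expand (A.6) as a multilinear polynomial in the signs. It vanishes for all signs, so all its coefficients vanish.

For distinct landmarks $k,l\ne i$, the coefficient of $\varepsilon_k\varepsilon_l$ is
$$2P'_{kl}(\Delta_k-\Delta_l)\,\|r_i-r_k\|\,\|r_i-r_l\|.$$
By (∗), $P'_{kl}\ne0$. Varying $i$ and the landmark set shows that $\Delta$ is constant. By the normal form, $\Delta=0$.

For $l\ne i$, the coefficient of $\varepsilon_l$ now shows that
$$h_l(x)=\sum_kP'_{kl}\big(\|x-r_k\|^2-\|r'_k\|^2\big)$$
vanishes at $x=r_i$. The function $h_l$ is affine, because $\sum_kP'_{kl}=0$. It vanishes at $d+2$ landmarks, so it is identically zero.

Fix a source $j$. Apply (4.1) to the primed landmarks, with $\lambda$ the $l$th column of $P'$ and
$$y_k=\|s_j-r_k\|=\|s'_j-r'_k\|+\tau'_j-\tau_j.$$
This gives
$$0=h_l(s_j)=2(\tau'_j-\tau_j)\sum_kP'_{kl}\|s'_j-r'_k\|.$$
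The sum is nonzero by (∗) and Lemma 2, so $\tau'=\tau$. All receiver–source distances therefore agree, and (GR) completes the proof. ∎

### A.4 Completing the proof

**Sufficiency.** In the two-sided model we may assume $a\le b$, by symmetry.

If $a(b-1)\ge N$, the array without one source is locally identifiable by Lemma 9(a). Lemma 3 determines the receivers and their clocks, and the prelude determines every source.

In the one-sided model, if $(a-1)b\ge N$, we delete a receiver instead. It shares its clock, so Lemma 3 determines the sources and their times. Triangulation then determines the receivers.

In the remaining cases, put $a_0=\min(a,b)$ and $b_0=\max(a,b)$. Then
$$a_0(b_0-1)<N<a_0b_0.$$
So $a_0\ge2$, $a_0$ does not divide $N$, and $b_0=\lceil N/a_0\rceil$.

The condition on $m+n$ reads $a+b\ge\binom d2$ in the two-sided model, and $a+b\ge\binom d2+1$ in the one-sided model. Also $a_0(b_0-1)\ge2(a+b)-6$, because $(a_0-2)(b_0-3)\ge0$. These inequalities force $d\le6$ and $d\le4$, respectively. They leave exactly the following cases.

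| Model | $(d,m,n)$ | $f$, in the same order |
|---|---|---|
| two-sided | (2,5,6), (3,6,9), (4,8,10), (4,9,9), (5,9,13), (6,9,21) | 1, 1, 2, 2, 2, 1 |
| one-sided | (2,5,4), (4,8,8), (4,9,7) | 1, 1, 2 |

Each has $f\le d/2$, so Lemma 4 applies.

**Necessity.** When $m=n=1$, the single distance can be traded against $\tau_1$. Otherwise (GR) shows that $m,n\ge d+1$ and $m+n>\binom{d+2}2$ are necessary even when the shifts are known. Assume these conditions.

If $ab<N$, then $mn<U$, and generic solutions lie in families of positive dimension.

Finally suppose $ab=N$, so that $mn=U$. For unit vectors $e_i$ and $e'_j$, compare the two configurations
$$(r_i,s_j)=(e_i,\,2e'_j)\qquad\text{and}\qquad(r_i,s_j)=(2e_i,\,e'_j),$$
with zero shifts. Both have $\|r_i-s_j\|^2=5-4e_i\cdot e'_j$, but their distances between receivers differ by a factor of two.

For generic $e_i$ and $e'_j$, Lemma 9(a) shows that the data map is a submersion at the first configuration. So every parameter near the second has the same data as some parameter near the first. This is an open set of ambiguous parameters. ∎

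## Appendix B. Proofs of Theorems 6 and 7

*Proof of Theorem 6.* The network is connected. Lemma 3, applied at each node, therefore determines all clock differences and all arc lengths. Local identifiability implies rigidity of the underlying graph, so that graph stays rigid when any vertex is deleted. Such graphs are generically globally rigid [17], which proves the first claim.

For the second, every $20d(d+1)$-connected graph contains two edge-disjoint spanning subgraphs that are rigid in $\mathbb R^d$ [8]. Apply this after deleting a node. One subgraph contains a basis of the bar forms. The other is connected, so it contains a basis of the clock forms. Lemma 8 then gives local identifiability. ∎

*Proof of Theorem 7.* Given Sections 4 and 5.2, it remains to show that step 2 of LSC returns a multiple of (4.2).

Suppose an element of $\mathcal F$ vanishes on the data of every possible source. Shifting coordinates preserves $\mathcal F$, so in the variables $y=z-\sigma$ this element has the form
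$$\sum_{i\ne k}\hat P_{ik}y_i^2y_k+\sum_{i<k}B_{ik}y_iy_k+\sum_iB_iy_i^2+\sum_kC_ky_k+C_0,$$
with $\hat P$ antisymmetric. Substitute $y_i=\ell_i=\|x-r_i\|$ and compare coefficients using Lemma 2.

The coefficient of $\ell_i\ell_k$ gives $B_{ik}=0$. Invariance under common shifts then gives $B_i=0$, and the coefficient of $1$ gives $C_0=0$. The coefficient of $\ell_k$ gives
$$\sum_i\hat P_{ik}\|x-r_i\|^2+C_k=0\qquad\text{for all }x.$$
So every column of $\hat P$ is an affine dependency, and $C_k=-\sum_i\hat P_{ik}\|r_i\|^2$. An antisymmetric matrix with columns in a given plane is unique up to scale. Hence the polynomial is a multiple of (4.2).

Each new generic source therefore lowers the dimension of the solution space by one until only these multiples remain. This takes $\dim\mathcal F-1=(d+2)(d+3)$ sources. ∎
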